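\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\tlsep}{\textsf{tLSep}}
\newcommand{\EXPSPACE}{\textsf{EXPSPACE}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\cnt}{\mathsf{cnt}}
\newcommand{\mida}{\mathsf{mid}_a}
\newcommand{\midb}{\mathsf{mid}_b}

\title{Doubly Exponential Constants in Deterministic\\ Event-Recording Automata with the Fewest Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how to minimize the number of transitions of a deterministic event-recording automaton when its maximal constant is not fixed in advance. Guards are conjunctions of comparisons between single clocks and integers. We show that doubly exponential constants always suffice to reach the minimum, so that it is computable. This bound is tight: there are automata with $12$ events, $14$ states, $O(r)$ transitions and constants $O(r)$ for which every equivalent deterministic automaton within $7\%$ of the minimum uses a constant above $2^{2^r}$. The minimization problem is \EXPSPACE-complete, and approximating the minimum within a factor $1.07$ is \EXPSPACE-hard. These results limit two proposed extensions of the greybox learning algorithm of Majumdar, Mukherjee and Raskin.
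\end{abstract}

\section{Introduction}
\label{sec:intro}

A learned model helps an engineer only if it is small enough to be read. For timed specifications, \emph{event-recording automata} (ERA)~\cite{AFH99} are a convenient target. Each of their clocks measures the time since the last occurrence of one event, so there are no resets to explain. What remains to be read are the states and the guarded transitions.

Majumdar, Mukherjee and Raskin~\cite{MMR24} deal with the states. Given an alphabet and a constant $K$, the exact version of their greybox algorithm \tlsep{} learns a deterministic ERA (DERA) that has the fewest states among those with constants at most $K$. Its transitions are labelled by regions and can be numerous. The authors propose two extensions. One is to minimize the number of transitions as well. The other is to stop fixing $K$, and to raise it as counterexamples require. We determine what it costs to ask for the fewest transitions when $K$ is not fixed.

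The two extensions interact, because a constant that is not needed to define a language can still save transitions. Over the alphabet $\{a,b\}$, consider the timed words $(a,1)(a,2)\dots(a,i)$ with $0\le i\le N$. A chain of $N$ transitions guarded by $x_a=1$ recognizes them. With $K=1$ this is optimal: from the second letter on, the automaton sees only $x_a=1$ and $x_b>1$, so the $N$ non-empty words lead to distinct states. With $K=N$, a single loop guarded by $x_a=1\wedge x_b\le N$ is enough.

Here the useful constant can be read off the language, and it is no larger than the region automaton for $K=1$. We show that in general it can be doubly exponential in the size of the region automaton.

\subparagraph*{Technical contribution.}
Let $\tau(L)$ be the least number of transitions of a DERA recognizing $L$. As in~\cite{MMR24}, guards compare single clocks with integers, and events may be simultaneous.

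First, we prove that $\tau(L)$ is always attained with doubly exponential constants (Theorem~\ref{th:upper}). Over a fixed alphabet, if $L$ has a DERA whose number of transitions and whose constants are $O(r)$, the bound is $2^{2^{O(r)}}$.

Second, we construct such languages $L_r$ for which every DERA with at most $1.07\,\tau(L_r)$ transitions has a constant above $2^{2^r}$ (Theorem~\ref{th:example}). The two bounds match up to the constant in the top exponent.

Third, we prove that deciding $\tau(L)\le m$ from a DERA for $L$ is \EXPSPACE-complete. Hardness holds for $12$ events, $14$ states and constants written in unary, even with a gap of $1.07$ (Theorem~\ref{th:complete}). On such inputs, the problem is in \textsf{NP} if the maximal constant may not grow, since a candidate can be checked on a region automaton of polynomial size. Corollary~\ref{cor:learning} gives the consequences for learning.

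The difficulty in the lower bound is that the language has only small constants, and the minimizer is free to choose any automaton. We use the order of the fractional parts of the clocks, which a guard cannot always see, to force a prescribed structure on every automaton with few transitions. That structure has to recognize when a clock has counted $N$ rounds. It then has to count $(N+1)(N+2)$ rounds, and to recognize this number too. Each repetition of this step costs a constant number of transitions.

\subparagraph*{Related works.}
Active learning of ERA was studied by Grinchtein et al.~\cite{GJL10}, and with zones as guards by Lin et al.~\cite{LADSL11}. A passive algorithm appears in~\cite{MMR25}. These works do not minimize transitions over all equivalent automata. To our knowledge, even the computability of $\tau$ has not been established before.

For timed automata, minimization has mostly concerned other resources. Tripakis~\cite{Tri06} and Finkel~\cite{Fin06} prove undecidability results on reducing the clocks or the constants of non-deterministic automata. Guha et al.~\cite{GNA14} minimize clocks up to timed bisimilarity.

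Our techniques are closest to those for parametric timed automata, where the automaton is given and only its constants are sought. In that setting reachability~\cite{AHV93} and preservation of the untimed language~\cite{ALM20} are undecidable. G\"oller and Hilaire~\cite{GH21} show that reachability with two parametric clocks and one parameter is \EXPSPACE-complete, with doubly exponential parameter values. These lower bounds do not transfer to our problem, where the given automaton may be discarded.

We borrow several ideas. Treating large constants as infinite is familiar from L/U automata~\cite{HRSV02}, and our upper bound iterates it in the manner of Rackoff~\cite{Rac78}. The lower bound uses repeated squaring as in Lipton's construction~\cite{Lip76}, the identity $\mathrm{lcm}(N,N+1)=N(N+1)$ as used by Robinson~\cite{Rob49}, and an encoding of counters by clocks in the style of~\cite{AHV93}.

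\section{Preliminaries and notations}
\label{sec:prelims}

\subparagraph*{Timed words and guards.}
A \emph{timed word} over $\Sigma$ is a sequence $(\sigma_1,t_1)\dots(\sigma_\ell,t_\ell)$ with $\sigma_i\in\Sigma$ and real times $0\le t_1\le\dots\le t_\ell$. Its \emph{duration} is $t_\ell$. Each $\sigma\in\Sigma$ has a clock $x_\sigma$. A \emph{guard} is a conjunction of constraints $x_\sigma\bowtie p$, with $p\in\N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. It thus defines a product of intervals. Two clock valuations are \emph{similar} if, for each clock, its two values are equal or lie in a common interval $(i,i+1)$ with $i\in\N$. Similar valuations satisfy the same guards, however large the constants are.

\begin{definition}[DERA]
A DERA has a finite set of states, an initial state, a set of accepting states, and a finite set of transitions $(q,\sigma,g,q')$ where $g$ is a guard. Distinct transitions with the same source and letter have disjoint guards. A $K$-DERA is a DERA whose constants are at most $K$.
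\end{definition}

All clocks start at $0$ and grow at rate $1$. On reading $\sigma$, the automaton takes the transition whose guard holds, and then resets $x_\sigma$. If there is no such transition, it blocks and the word is rejected. We write $L(A)$ for the set of timed words that lead to an accepting state.

A \emph{configuration} $(q,\mu)$ consists of a state and a valuation. When a word is read from a configuration, its times are relative to that moment. We write $(q,\mu)\equiv(s,\mu)$ if two configurations, possibly of different automata, accept the same words.

\subparagraph*{Known results.}
We use two classical facts. The first is the region construction.

\begin{lemma}[\cite{AD94}]
\label{lem:regions}
If a timed automaton with $n$ states, $k$ clocks and constants at most $K$ accepts some word, then it accepts one of length at most $n\,k!\,4^k(K+1)^k$. Equivalence of deterministic timed automata with constants in binary is decidable in polynomial space.
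\end{lemma}

A \emph{counter machine} is deterministic and has three counters, initially $0$. Each instruction, except the halting one, adds a vector of $\{-1,0,1\}^3$ to the counters. It then jumps to an instruction determined by the set of counters that are now zero. The machine is \emph{$r$-bounded} if its counters always stay in $[0,2^{2^r}]$.

\begin{lemma}[\cite{FMR68}]
\label{lem:counter}
Given $r$ in unary and a counter machine that is promised to be $r$-bounded, deciding whether it halts is \EXPSPACE-hard.
\end{lemma}

This is the usual simulation of a Turing machine, in which two counters hold the two halves of the tape as numbers and the third is auxiliary.

\section{Doubly exponential constants suffice}
\label{sec:upper}

We show that the constants above a sufficiently wide gap can be removed. Let $k=|\Sigma|$.

\begin{lemma}
\label{lem:short}
Two inequivalent $K$-DERA with $n_A$ and $n_B$ states disagree on a word of duration at most $(n_A+1)(n_B+1)\,k!\,4^k(K+1)^{k+1}$.
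\end{lemma}

\begin{proof}
Complete each automaton with a rejecting sink. Their product, over the same $k$ clocks, recognizes the symmetric difference of the two languages. Take the word given by Lemma~\ref{lem:regions}, and shorten every delay longer than $K+1$ to $K+1$. Each clock value that changes was above $K$ and stays above $K$, so the runs are unchanged.
\end{proof}

\begin{theorem}
\label{th:upper}
Let $A$ be a $K$-DERA with $n_A$ states, and let $B$ be an equivalent DERA with $n_B$ states and $m$ transitions. Put $D=(n_A+1)(n_B+1)\,k!\,4^k+1$. Then there is an equivalent DERA with $n_B$ states, at most $m$ transitions, and constants at most
\[
\bigl(D(K+1)\bigr)^{(k+1)^{2km}}.
\]
\end{theorem}

\begin{proof}
We may assume that each guard of $B$ is satisfiable, and is written with at most one lower bound and one upper bound per clock. So $B$ has at most $2km$ constants. Let $K_0=K$ and $K_{i+1}=D(K_i+1)^{k+1}-1$. For some $i\le 2km$, the interval $(K_i,K_{i+1}]$ contains no constant of $B$. Obtain $B'$ from $B$ by deleting every transition that has a lower bound above $K_i$, and dropping every remaining upper bound above $K_i$.

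\textbf{Determinism.} Take two remaining transitions with the same source and letter. In $B$, they restrict some clock to disjoint intervals. The upper bound of the lower interval is at most the lower bound of the higher one, which is at most $K_i$. Both bounds are kept, so $B'$ is a $K_i$-DERA.

\textbf{Equivalence.} All the bounds above $K_i$ exceed $K_{i+1}$. Hence $B'$ agrees with $B$, and so with $A$, on all words of duration at most $K_{i+1}$. Lemma~\ref{lem:short}, applied to the $K_i$-DERA $A$ and $B'$, gives $L(B')=L(A)$.

Finally, $D(K_{j+1}+1)\le(D(K_j+1))^{k+1}$ for every $j$, which gives the stated bound on $K_i$.
\end{proof}

\begin{corollary}
\label{cor:member}
Given a DERA $A$ with constants in binary and a number $m$, one can decide in exponential space whether $\tau(L(A))\le m$, and if so compute an equivalent DERA with at most $m$ transitions.
\end{corollary}

\begin{proof}
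We may assume that $A$ has more than $m$ transitions. A candidate needs at most $m+1$ states, and by Theorem~\ref{th:upper} its constants need only exponentially many bits. Enumerate the candidates and test each one using Lemma~\ref{lem:regions}.
\end{proof}

\section{Programs and arenas}
\label{sec:arenas}

The lower bound passes through two discrete models. \emph{Programs} compare timers with very large constants. \emph{Arenas} have only small constants, and leave these comparisons to a strategy.

\subsection{Programs that witness their constants}

A \emph{program} is a finite directed graph of locations that acts on four \emph{timers} $Z=\{z_0,z_1,z_2,z_3\}$. Each edge $e$ carries a set $S_e\subseteq Z$ and a \emph{test}, which is a list of at most four \emph{atoms} $z=p$ with $z\in Z$ and $p\in\N$. The edge can be taken from $y\in\N^Z$ if $y$ satisfies all its atoms. It sets the timers in $S_e$ to $0$ and adds $1$ to the others. An edge is \emph{idle} if its test and $S_e$ are both empty.

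Every location has an outgoing edge. The initial location has exactly one, $e_0$, whose test is empty. A \emph{run} starts in the initial location with all timers at $0$. The program is \emph{safe} if no run reaches a distinguished location $\st{bad}$. Its \emph{size} is the number of its atoms plus the number of pairs of consecutive edges.

\begin{definition}[Self-witnessing]
A program is \emph{self-witnessing} if each of its atoms $\theta=(z=p)$ is assigned an edge $e_\theta$ such that
\begin{enumerate}
\item whenever a run takes $e_\theta$, it does so from timer values with $z=p$, and
\item some run ends with $e_\theta$ and tests only atoms whose constants are less than $p$.
\end{enumerate}
\end{definition}

Let $N_0=2$ and $N_{j+1}=(N_j+1)(N_j+2)$, so that $N_j\ge 2^{2^j}$.

\begin{lemma}
\label{lem:program}
For every $r$-bounded counter machine $M$, there is a self-witnessing program $P(M,r)$ of size $O(|M|+r)$ such that
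\begin{enumerate}
\item $P(M,r)$ is safe iff $M$ does not halt, and
\item some run reaches, with $z_0=N_r$, the source of an edge into $\st{bad}$ whose test is $z_0=N_r\wedge z_0=N_r+1$.
\end{enumerate}
It can be constructed in time polynomial in $|M|+r$, with its constants written as symbols $N_j+i$.
\end{lemma}

\begin{proof}
The edge $e_0$ leads to a location with one edge to each of the modules below. These edges have empty tests and reset all timers. Locations that would have no outgoing edge, including $\st{bad}$, get an idle loop. All constants are of the form $N_j+i$ with $0\le j\le r$ and $0\le i\le2$.

\textbf{Witness modules.} There is one for each $z\in Z$ and $j\le r$. Its first part can be left with $z=N_j$, and with no other value of $z$. Three consecutive idle edges follow, and serve as witnesses for $z=N_j$, $z=N_j+1$ and $z=N_j+2$.

For $N_0$, the first part is a path of two idle edges. For $N_{j+1}$, it is a single location, and uses two other timers $z',z''$. This location has
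\begin{itemize}
\item an idle loop,
\item a loop that tests $z'=N_j$ and resets $z'$,
\item a loop that tests $z''=N_j+1$ and resets $z''$, and
\item an exit edge that tests both atoms and resets nothing.
\end{itemize}
After $t$ loops we have $z=t$, $z'\equiv t \pmod{N_j+1}$ and $z''\equiv t\pmod{N_j+2}$. The moduli are coprime, so the two atoms cannot hold together before $t=N_{j+1}-1$. Resetting each of $z',z''$ whenever its atom holds is therefore possible until then, and enables the exit at that point. This run leaves with $z=N_{j+1}$ and tests only smaller constants.

No run leaves later. Indeed, at $t=N_{j+1}-1$ the congruences give $z'\ge N_j$ and $z''\ge N_j+1$. A further loop resets at most one of these timers, and the other then exceeds its constant forever.

\textbf{Machine module.} Put $N=N_r+2$. For each non-halting instruction $I$, with vector $\delta$, there are locations $(I,J)$ with $J\subseteq\{1,2,3\}$. The simulation of $I$ starts in $(I,\{1,2,3\})$ with $z_0=0$, and with $z_i$ equal to the value $\kappa_i$ of counter $i$. The halting instruction is represented by $\st{bad}$.

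Let $\theta_i$ be the atom $z_i=N-1-\delta_i$. For each $J'\subseteq J$, an edge from $(I,J)$ to $(I,J\setminus J')$ tests $\theta_i$ and resets $z_i$ for all $i\in J'$. A \emph{closing} edge from $(I,J)$ tests $z_0=N-1$ and all $\theta_i$ with $i\in J$, and resets the tested timers. It leads to the start of the instruction that follows $I$ when exactly the counters in $J$ are zero.

The closing edge can only be the $N$-th edge taken for $I$, and $z_i$ must be reset by the $(N-\kappa_i-\delta_i)$-th edge. This schedule is feasible since $0\le\kappa_i+\delta_i<N$. It ends with $z_i=\kappa_i+\delta_i$, which is zero iff the closing edge resets $z_i$. So this module reaches $\st{bad}$ iff $M$ halts.

\textbf{Trap module.} This is one location, with an idle loop and the edge described in item~2. No run takes that edge.
\end{proof}

\subsection{Arenas and strategies}

Let $\Gamma=Z\cup\{d_0,d_1,d_2\}$, let $T\ge1$ be an integer, and put $\Lambda=2T+1$. A \emph{command} is a partial map $R$ from $\Gamma$ to $\{0,\dots,T\}$. It acts on vectors $v\in\N^\Gamma$ by
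\[
(v\cdot R)(\gamma)=\begin{cases}R(\gamma)&\text{if $R(\gamma)$ is defined,}\\ v(\gamma)+\Lambda&\text{otherwise.}\end{cases}
\]

\begin{definition}[Arena]
An \emph{arena} consists of an integer $T$, a finite set $Q$ of states partitioned into \emph{classes}, a partial map $f_0:Q\times\N^\Gamma\to Q$, a vector $v_0$, and two states $\st{init}$ and $\st{ref}$, where $\{\st{init}\}$ is a class. A \emph{strategy} is a map $f$ with the same domain as $f_0$, such that $f(q,v)$ is always in the class of $f_0(q,v)$.
\end{definition}

Under $f$, the command $R$ leads from $(q,v)$ to $(f(q,v\cdot R),\,v\cdot R)$, provided this is defined. The \emph{reference language} is the set of command sequences that can be played under $f_0$ from $(\st{ref},v_0)$. A strategy is \emph{correct} if exactly these sequences can be played under it from $(\st{init},v_0)$.

A \emph{box} is a set $\{q\}\times\prod_\gamma I_\gamma$, where each $I_\gamma$ is an interval of $\N$. The \emph{size} of $f$ is the least number of boxes in a partition of its domain such that $f$ is constant on each box. It may be infinite.

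\subsection{The arena of a program}

Let $P$ be a self-witnessing program, and let $T$ be its size plus one. Give its edges distinct numbers $\#e\in\{2,\dots,T\}$, and its atoms distinct numbers $\#\theta\in\{0,\dots,T\}$.

The commands will spell out a path of $P$, whose current edge is stored in $d_0$ or $d_1$. At each edge, the strategy either passes the test or names an atom that it claims is false. The commands may then take this atom to a judge. They may also do so from the witness edge of the atom. The judge sees only the atom and its timer, and must give different answers in the two cases.

We distinguish the following kinds of vectors $v$, where $z$ denotes the timer of $\theta$.
\begin{itemize}
\item $\st{move}(e,e')$, for consecutive edges $e,e'$: here $\{v(d_0),v(d_1)\}=\{\Lambda+\#e,\,\#e'\}$, the timers in $S_e$ are $0$, and the other timers are at least $\Lambda$.
\item $\st{call}(e,\theta,\epsilon)$, where either $\epsilon=0$ and $\theta$ is an atom of $e$, or $\epsilon=1$ and $e=e_\theta$: here $\{v(d_0),v(d_1)\}=\{\Lambda+\#e,\,\epsilon\}$, $v(d_2)=\#\theta$ and $v(z)\ge\Lambda$.
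\item $\st{flush}(\theta)$: here $v(d_2)=\Lambda+\#\theta$, $v(z)\ge\Lambda$, and all other coordinates are $0$.
\end{itemize}
There are $O(T)$ kinds. They are pairwise disjoint, and each is a union of at most two products of intervals.

The arena has the $12$ states
\[
\st{init},\ \st{pass},\ \st{fail}_1,\dots,\st{fail}_4,\ \st{ref},\ \st{ref}_0,\ \st{ref}_1,\ \st{judge},\ \st{out}_0,\ \st{out}_1 .
\]
Its classes are $\{\st{pass},\st{fail}_1,\dots,\st{fail}_4\}$, $\{\st{out}_0,\st{out}_1\}$, and singletons. The map $f_0$ is given in Table~\ref{tab:arena}. The vector $v_0$ has $v_0(d_0)=\#e_0$, $v_0(d_1)=\Lambda$, and all other coordinates $0$. Note that the arena does not depend on the values of the constants of $P$. The map $f_0$ is described by $O(T)$ boxes, whose finite endpoints are $O(T)$.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
state $q$ & vector $v$ & $f_0(q,v)$\\
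\midrule
$\st{init},\st{pass}$ & $\st{move}(e,e')$, where $e$ does not enter $\st{bad}$ & $\st{pass}$\\
 & $\st{call}(e,\theta,1)$ & $\st{judge}$\\
 & $\st{call}(e,\theta,0)$ & $\st{ref}_0$\\
\midrule
$\st{fail}_i$ & $\st{move}(e,e')$, where $e$ has at least $i$ atoms & $\st{ref}$\\
 & $\st{call}(e,\theta,0)$, where $\theta$ is the $i$-th atom of $e$ & $\st{judge}$\\
 & any other $\st{call}(e,\theta,\epsilon)$ & $\st{ref}_\epsilon$\\
\midrule
$\st{ref}$ & $\st{move}(e,e')$ & $\st{ref}$\\
 & $\st{call}(e,\theta,\epsilon)$ & $\st{ref}_\epsilon$\\
\midrule
$\st{ref}_\epsilon$ & $\st{flush}(\theta)$ & $\st{out}_\epsilon$\\
$\st{judge}$ & $\st{flush}(\theta)$ & $\st{out}_0$\\
$\st{out}_1$ & any vector & $\st{out}_0$\\
\bottomrule
\end{tabular}
\caption{The map $f_0$. It is undefined in all other cases.}
\label{tab:arena}
\end{table}

We call a command a move, a call or a flush according to the vector that it produces. The reference language then consists of the prefixes of the following sequences: some moves, a call with sign $\epsilon$, a flush, and, if $\epsilon=1$, one more arbitrary command.

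Say that $v$ \emph{encodes} $(e,y)$ if $v(z)=\Lambda\,y(z)$ for all $z\in Z$, one of $v(d_0),v(d_1)$ is $\#e$, and the other is at least $\Lambda$. So $v_0$ encodes $(e_0,0)$. From a vector that encodes $(e,y)$, the moves and calls that can be produced are exactly those with first argument $e$. This is because a coordinate equals $\Lambda+\#e$ after a command only if it was $\#e$ before. Moreover:
\begin{itemize}
\item After $\st{move}(e,e')$, the vector encodes $(e',y')$, where $y'$ results from the update of $e$ on $y$.
\item After $\st{call}(e,\theta,\epsilon)$, there is exactly one flush. It produces $v_\theta(y(z))$, where $v_\theta(p)$ denotes the vector of kind $\st{flush}(\theta)$ whose coordinate $z$ is $\Lambda(p+2)$.
\end{itemize}

\begin{lemma}
\label{lem:honest}
If $P$ is safe, then its arena has a correct strategy of size $O(T)$.
\end{lemma}

\begin{proof}
Let $f$ differ from $f_0$ in two places. From $\st{init}$ or $\st{pass}$ on $\st{move}(e,e')$, it picks $\st{pass}$ if $v(z)=\Lambda p$ for every atom $z=p$ of $e'$, and otherwise $\st{fail}_i$, where the $i$-th atom is the first to fail. From $\st{judge}$ on $\st{flush}(\theta)$ with $\theta=(z=p)$, it picks $\st{out}_1$ iff $v=v_\theta(p)$. Each box of $f_0$ is cut into a bounded number of boxes, so $f$ has size $O(T)$.

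By induction, every sequence of moves can be played, and it ends with a vector encoding some $(e,y)$ in one of three situations:
\begin{itemize}
\item the state is $\st{init}$ or $\st{pass}$, and some run of $P$ takes $e$ from $y$;
\item the state is $\st{fail}_i$, and $e$ has an $i$-th atom, which $y$ violates;
\item the state is $\st{ref}$.
\end{itemize}
In the first situation $e$ does not enter $\st{bad}$, since $P$ is safe. So in all three, the playable commands are exactly the moves and the calls.

It remains to check that $\st{call}(e,\theta,\epsilon)$ and the following flush lead to $\st{out}_\epsilon$. This is clear if they pass through $\st{ref}_\epsilon$. Suppose they pass through $\st{judge}$, and let $\theta=(z=p)$. If $\epsilon=1$, we were in the first situation with $e=e_\theta$, so $y(z)=p$ and $f$ picks $\st{out}_1$. If $\epsilon=0$, we were in the second situation with $y(z)\ne p$, and $f$ picks $\st{out}_0$.
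\end{proof}

\begin{lemma}
\label{lem:forced}
If the arena of $P=P(M,r)$ has a correct strategy $f$, then $P$ is safe. Moreover, for the atom $\theta=(z_0=N_r+1)$,
\[
f(\st{judge},v_\theta(N_r))\ne f(\st{judge},v_\theta(N_r+1)).
\]
\end{lemma}

\begin{proof}
By correctness, every sequence of moves can be played under $f$. Consider one that ends in state $q$, with a vector encoding $(e,y)$.
\begin{enumerate}
\item[(a)] If $q\in\{\st{init},\st{pass}\}$, then $e$ does not enter $\st{bad}$. Otherwise the next move would be blocked.
\item[(b)] If $q\in\{\st{init},\st{pass}\}$ and $e=e_\theta$, where $\theta$ has timer $z$, then $f(\st{judge},v_\theta(y(z)))=\st{out}_1$. Indeed, a command must be playable after $\st{call}(e,\theta,1)$ and the flush.
\item[(c)] If $q=\st{fail}_i$, then $e$ has an $i$-th atom $\theta$, as the next move would otherwise be blocked. If $z$ is its timer, then $f(\st{judge},v_\theta(y(z)))=\st{out}_0$. Indeed, no command may be playable after $\st{call}(e,\theta,0)$ and the flush.
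\end{enumerate}

Call $\theta=(z=p)$ \emph{settled} if $f(\st{judge},v_\theta(p))=\st{out}_1$. Take a run of $P$ that tests only settled atoms, and play the moves that follow its edges. By (c), this play never enters a state $\st{fail}_i$, so it stays in $\{\st{init},\st{pass}\}$.

We show by induction on $p$ that every atom $\theta=(z=p)$ is settled. Some run ends with $e_\theta$ and tests only smaller constants, hence only settled atoms. It takes $e_\theta$ with $z=p$, so $\theta$ is settled by (b). Thus the play of every run stays in $\{\st{init},\st{pass}\}$, and $P$ is safe by (a).

Finally, play the run in item~2 of Lemma~\ref{lem:program}, followed by the move to the edge into $\st{bad}$. By (a), the resulting state is some $\st{fail}_i$. By (c), the $i$-th atom is not $z_0=N_r$, which is true and settled. So it is $\theta=(z_0=N_r+1)$, and $f(\st{judge},v_\theta(N_r))=\st{out}_0$. Since $\theta$ is settled, the claim follows.
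\end{proof}

\section{The timed language of an arena}
\label{sec:timed}

Fix an arena with $f_0$ of finite size and $Q=\{1,\dots,n-1\}$, and an integer $W\ge1$. We define a timed language whose small DERA correspond to correct strategies.

\subsection{The automata}

The alphabet is $\Sigma=\{a,a',b,b',c\}\cup\Gamma$, which has $12$ letters. Add a state $0$ to $Q$, in a class of its own, and order the classes with $\{0\}$ first. Let $h=T+\frac12=\Lambda/2$, and define the guards
\[
\mida:\ x_a,x_{a'}\in(T,T+1),\qquad\qquad \midb:\ x_b,x_{b'}\in(T,T+1).
\]

For a strategy $f$ of finite size, Table~\ref{tab:dera} defines an automaton $A_f$. Its states are $0,\dots,n-1$, all accepting, and $0$ is initial. In the table, $\hat v$ is the vector with $\hat v(\gamma)=\lfloor x_\gamma\rfloor-T$. A condition $i\le\hat v(\gamma)\le j$ is the guard $i+T\le x_\gamma<j+T+1$, so the row for $a$ uses one transition for each box of $f$. The guards on $c$ that leave any one state are pairwise disjoint, so $A_f$ is a DERA. It has $nW$ padding transitions, and $\mathrm{size}(f)+O(n)$ others.

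\begin{table}[t]
\centering
\small
\begin{tabular}{lllll}
\toprule
source & letter & guard & target & name\\
\midrule
$q\ne0$ & $a'$ & $x_a=\Lambda\wedge x_{a'}=\Lambda\wedge\midb$ & $q$\\
 & $a$ & $x_a=\Lambda\wedge x_{a'}=0\wedge\midb$, and $f(q,\hat v)$ defined & $f(q,\hat v)$\\
 & $b'$ & $x_b=\Lambda\wedge x_{b'}=\Lambda\wedge\mida$ & $q$\\
 & $b$ & $x_b=\Lambda\wedge x_{b'}=0\wedge\mida$ & $q$\\
 & $\gamma\in\Gamma$ & $0<x_a<T+1$ & $q$\\
 & $c$ & $x_a=0\wedge x_{a'}=0\wedge\midb$ & $q$\\
 & $c$ & $x_b=0\wedge x_{b'}=0\wedge\mida$ & $q$\\
\midrule
any $q$ & $c$ & $x_a=0\wedge x_{a'}>0\wedge\midb$ & $q+1$ & state probe\\
 & $c$ & $x_b=0\wedge x_{b'}>0\wedge\mida$ & $q+1$ & state probe\\
 & $c$ & $x_a=\Lambda\wedge x_{a'}>\Lambda\wedge\midb$ & $q+1$ & state probe\\
 & $c$ & $x_b=\Lambda\wedge x_{b'}>\Lambda\wedge\mida$ & $\st{next}(q)$ & class probe\\
 & $c$ & $x_a=\Lambda+i$, for each $i\in\{1,\dots,W\}$ & $q$ & padding\\
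\midrule
$0$ & $\sigma\ne c$ & true & $0$\\
 & $c$ & $x_a,x_b\in(T,T+1)$ & $0$\\
 & $c$ & $x_a=0\wedge x_{a'}=0\wedge\midb\wedge\hat v=v_0$ & $\st{init}$ & start\\
\bottomrule
\end{tabular}
\caption{The transitions of $A_f$. Here $\st{next}(q)$ is the least state of the class that follows the class of $q$. A probe is absent if its target does not exist.}
\label{tab:dera}
\end{table}

The automaton $A$ is obtained from $A_{f_0}$ by adding one accepting state $\star$ and redirecting the start transition to it. The state $\star$ has the same transitions on $a$ as $\st{ref}$, the same probes as $\st{init}$, and a self-loop for each row of the table with target $q$. We put $L=L(A)$. This language is closed under prefixes.

In the intended words, the simultaneous pairs $a'a$ and $b'b$ alternate every $h$ time units, and each round of length $\Lambda$ carries one command. A word may also leave state $0$ with $x_{a'}$ slightly ahead of $x_a$, or $x_{b'}$ slightly ahead of $x_b$. Such a word can use the probes to inspect the automaton. The offset in one pair of clocks is invisible while the other pair is being reset. An automaton with no spare state must therefore act on the intended words as it does under inspection. The automaton $A$ avoids this by using its extra state $\star$.

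\subsection{From strategies to automata}

\begin{lemma}
\label{lem:sound}
If $f$ is a correct strategy of finite size, then $L(A_f)=L$.
\end{lemma}

\begin{proof}
We run $A_f$ and $A$ on the same word, and show that neither blocks before the other. The runs coincide while they are in state $0$, to which they never return. Outside state $0$, the guards imply the following.
\begin{enumerate}
\item[(i)] Once $x_{a'}>x_a$ holds, neither $a$ nor $a'$ is read again. The inequality $x_{a'}\le x_a$ holds after each $a$, and once true it stays true. The same statements hold for $b$ and $b'$.
\item[(ii)] After a moment at which $x_a=0\wedge\midb$ holds, no $a$ is read until a $b$ has been read.
\end{enumerate}

\textbf{Case 1: the runs leave $0$ by a probe with $x_{a'}>x_a$.} By (i), no $a$ is read, so the runs coincide.

\textbf{Case 2: the runs leave $0$ by a probe with $x_{b'}>x_b$.} By (i), no $b$ is read. The runs coincide until the first $a$, at which they both block or enter the same class. By (ii), no further $a$ is read. From then on $x_{a'}\le x_a$ and $x_b>0$, which disables all state probes. The remaining transitions are common loops and class probes, which depend only on the class.

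\textbf{Case 3: the runs leave $0$ by the start transition.} From then on $x_{a'}\le x_a$. Also, $x_b=0$ holds only after a $b$, and then $x_{b'}=0$. So no state probe is ever enabled.

By (i), a class probe can be enabled only before the first $b$, hence by (ii) before the first $a$. If the word reads $c$ at such a moment, the runs are in $\st{init}$ and $\star$, and they both block or enter the same state. Since $x_{b'}>x_b$, no $b$ and hence no $a$ follows, and the runs coincide.

Otherwise, the runs take only common loops and transitions on $a$. These occur $\Lambda,2\Lambda,\dots$ time units after the start, at which $\hat v=v_0$. If $\gamma$ is not read during one of these rounds, then $\hat v(\gamma)$ grows by $\Lambda$. If it is last read with $x_a=t\in(0,T+1)$, then the round ends with $x_\gamma=\Lambda-t$, and so with $\hat v(\gamma)\in\{0,\dots,T\}$. Each round therefore applies a command to $\hat v$. The automaton $A_f$ plays these commands under $f$ from $\st{init}$, and $A$ plays them under $f_0$ from $\st{ref}$. Since $f$ is correct, they block together.
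\end{proof}

\subsection{From automata to strategies}

\begin{lemma}
\label{lem:rigid}
Every DERA $B$ recognizing $L$ has at least $n$ states. Suppose that $B$ has exactly $n$ states, or fewer than $(n+1)W$ transitions. Then there is a correct strategy $f$. Moreover, $f(q,v)=f(q,v')$ whenever $v$ and $v'$ differ only in a coordinate in which both exceed all constants of $B$.
\end{lemma}

\begin{proof}
Since $L$ is closed under prefixes, we may delete the non-accepting states of $B$. Then $B$ accepts exactly the words that it can read.

\medskip\noindent\textbf{The first step} is to count states. Call a state of $B$ \emph{active} if some word reaches it with $x_a\le\Lambda$. After such a word, wait until $x_a=t$, where $t>\Lambda$. The letter $c$ is then accepted iff $t-\Lambda\in\{1,\dots,W\}$. Guards are convex, so these $W$ continuations use distinct transitions. Hence each active state has at least $W$ outgoing transitions. Under either hypothesis, $B$ has at most $n$ active states.

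\medskip\noindent\textbf{The second step} is to label the active states. For $v\in\N^\Gamma$ and $i,j\in\{0,1\}$, define the valuations
\[
\begin{array}{c|cccccc}
 & x_a & x_{a'} & x_b & x_{b'} & x_c & x_\gamma\\ \hline
\alpha_{ij}(v) & 0 & i/4 & h & h+j/4 & 0 & v(\gamma)+h\\
\beta_{ij}(v) & h & h+i/4 & 0 & j/4 & 0 & v(\gamma)
\end{array}
\]
For each such valuation $\mu$, the automaton $A$ can reach $(0,\mu)$. Choose $t$ larger than all values of $\mu$. Read each letter $\sigma$ at time $t-\mu(x_\sigma)$, with $c$ first among the letters at time $t$, and also read $a$ and $b$ at time $t-h$. When $c$ is read we have $x_a=x_b=h$, so $A$ stays in state $0$.

Let $\cnt_t(q,\mu)$ be the largest number of letters $c$ that can be read from $(q,\mu)$, all at time $t$. In $A$, the probes give, for $0\le q<n$,
\begin{align}
&\cnt_0(q,\alpha_{1j}(v))=\cnt_0(q,\beta_{i1}(v))=\cnt_h(q,\beta_{1j}(v))=n-1-q,\label{eq:fine}\\
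&\cnt_h(q,\alpha_{i1}(v))=\text{the number of classes after the class of $q$.}\label{eq:coarse}
\end{align}
In each of these four counts, changing the free index $i$ or $j$ yields similar valuations at the time when the letters $c$ are read. Therefore:
\begin{quote}
$(\ast)$ From any state of $B$, each of these four counts is independent of its free index.
\end{quote}

Let $\mu$ be $\alpha_{1j}(v)$ or $\beta_{i1}(v)$. From $(0,\mu)$, reading $q$ letters $c$ without delay takes $A$ to $(q,\mu)$. These $n$ configurations are pairwise inequivalent by~\eqref{eq:fine}, so the corresponding words take $B$ to $n$ distinct active states. This proves the first claim of the lemma.

Under the hypotheses, these are all the active states. We obtain a bijection $\lambda_\mu$ from the active states to $\{0,\dots,n-1\}$ such that $(s,\mu)\equiv(\lambda_\mu(s),\mu)$. It is given by $\lambda_\mu(s)=n-1-\cnt_0(s,\mu)$. By $(\ast)$, we may write
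\[
\lambda_v=\lambda_{\alpha_{10}(v)}=\lambda_{\alpha_{11}(v)},\qquad\qquad
\lambda'_v=\lambda_{\beta_{01}(v)}=\lambda_{\beta_{11}(v)}.
\]

\medskip\noindent\textbf{The third step} is to show that reading a command preserves labels. Let $w_R$ be the word that reads each $\gamma$ in the domain of $R$ at time $h-R(\gamma)$, and then $b'bc$ at time $h$. It takes $\alpha_{i0}(v)$ to $\beta_{i0}(v')$, where $v'=v\cdot R$. All its letters are read at times in $\N+\frac12$, so the valuations at which they are read are similar for $i=0$ and $i=1$.

Let $\lambda_v(s)=q\ne0$. On $w_R$, the automaton $A$ goes from $(q,\alpha_{10}(v))$ to $(q,\beta_{10}(v'))$. So $B$ goes from $(s,\alpha_{10}(v))$ to an active state $s'$ with $(s',\beta_{10}(v'))\equiv(q,\beta_{10}(v'))$. By~\eqref{eq:fine} and $(\ast)$,
\[
n-1-q=\cnt_h(s',\beta_{10}(v'))=\cnt_h(s',\beta_{11}(v'))=n-1-\lambda'_{v'}(s').
\]
Thus $\lambda'_{v'}(s')=q$. By similarity, $w_R$ also takes $B$ from $(s,\alpha_{00}(v))$ to $(s',\beta_{00}(v'))$.

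\medskip\noindent\textbf{The fourth step} is to define $f$. Let $u$ be the word that reads $a'ac$ at time $h$. It takes $\beta_{0j}(v)$ to $\alpha_{0j}(v)$, and its letters are read at similar valuations for $j=0$ and $j=1$.

Let $\lambda'_v(s)=q\ne0$. The automaton $A$ reads $u$ from $(q,\beta_{01}(v))$ iff $f_0(q,v)$ is defined, and then enters that state. So $B$ reads $u$ from $(s,\beta_{01}(v))$ under the same condition, and enters an active state $s'$ with $(s',\alpha_{01}(v))\equiv(f_0(q,v),\alpha_{01}(v))$. By $(\ast)$,
\[
\cnt_h(s',\alpha_{01}(v))=\cnt_h(s',\alpha_{11}(v)).
\]
By~\eqref{eq:coarse}, the label $\lambda_v(s')$ is therefore in the class of $f_0(q,v)$. Setting $f(q,v)=\lambda_v(s')$ defines a strategy. By similarity, $B$ reads $u$ from $(s,\beta_{00}(v))$ iff $f(q,v)$ is defined, and then reaches $(s',\alpha_{00}(v))$.

The value $f(q,v)$ is determined by $\lambda_v$, $\lambda'_v$ and a run of $B$ on $u$. All the runs involved read no letter of $\Gamma$, and have $x_\gamma\ge v(\gamma)$ throughout. If $v(\gamma)$ exceeds all constants of $B$, they do not depend on its exact value. This proves the last claim of the lemma.

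\medskip\noindent\textbf{In the final step}, we show that $f$ is correct. Let $w$ be a word that takes $A$ to $(0,\beta_{00}(v_0))$, and let $s$ be the active state of $B$ after $w$. From $(s,\beta_{00}(v_0))$, the automaton $B$ can read $a$ at time $1/8$. By similarity, it can also do so from $(s,\beta_{01}(v_0))$. In $A$ only state $0$ allows this, so $\lambda'_{v_0}(s)=0$.

On $u$, the automaton $A$ goes from $(0,\beta_{01}(v_0))$ to $\star$, whose probes are those of $\st{init}$. The argument of the fourth step now shows that $wu$ takes $B$ to a configuration $(s',\alpha_{00}(v_0))$ with $\lambda_{v_0}(s')$ in the class of $\st{init}$. This class is a singleton, so $\lambda_{v_0}(s')=\st{init}$.

By induction, using the third and fourth steps, $B$ reads $w\,u\,w_{R_1}u\cdots w_{R_\ell}u$ iff $R_1\dots R_\ell$ can be played under $f$ from $(\st{init},v_0)$. The automaton $A$ reads this word iff $R_1\dots R_\ell$ is in the reference language. Since $L(B)=L(A)$, the strategy is correct.
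\end{proof}

\section{The lower bounds}
\label{sec:lower}

Let $M$ be an $r$-bounded counter machine. We apply Section~\ref{sec:timed} to the arena of $P(M,r)$, so that $n=13$ and $T=O(|M|+r)$. There is an absolute integer constant $C$ such that, for the strategy $f$ of Lemma~\ref{lem:honest}, $A_f$ has at most $CT$ transitions other than padding. Put
\[
W=14\,CT,\qquad\qquad m=13W+CT=183\,CT.
\]
Then $(n+1)W=196\,CT>1.07\,m$. Let $A(M,r)$ be the resulting automaton $A$. It has $14$ states, its number of transitions and its constants are $O(|M|+r)$, and it can be constructed in polynomial time.

\begin{lemma}
\label{lem:summary}
Let $L=L(A(M,r))$.
\begin{enumerate}
\item If $M$ does not halt, then $L$ has a DERA with $13$ states and at most $m$ transitions.
\item If $L$ has a DERA $B$ with $13$ states, or with at most $1.07\,m$ transitions, then $M$ does not halt and $B$ has a constant above $2^{2^r}$.
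\end{enumerate}
\end{lemma}

\begin{proof}
1. This follows from Lemmas~\ref{lem:program}, \ref{lem:honest} and~\ref{lem:sound}.

2. Lemma~\ref{lem:rigid} gives a correct strategy $f$, so $M$ does not halt by Lemmas~\ref{lem:forced} and~\ref{lem:program}. By Lemma~\ref{lem:forced}, $f$ distinguishes two vectors that differ only in $z_0$, where their values are $\Lambda(N_r+2)$ and $\Lambda(N_r+3)$. By the last claim of Lemma~\ref{lem:rigid}, $B$ has a constant that is at least $\Lambda(N_r+2)>2^{2^r}$.
\end{proof}

\begin{theorem}
\label{th:example}
For every $r\ge1$, there is a timed language $L_r$ over $12$ letters such that
\begin{enumerate}
\item $L_r$ has a DERA with $14$ states, $O(r)$ transitions and constants $O(r)$,
\item $L_r$ has a DERA with $13$ states and $O(r)$ transitions, and no DERA with fewer states,
\item every DERA for $L_r$ that has at most $1.07\,\tau(L_r)$ transitions, or that has $13$ states, has a constant above $2^{2^r}$, and
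\item some DERA for $L_r$ has $\tau(L_r)$ transitions and constants $2^{2^{O(r)}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M$ be a machine that loops forever without changing its counters, and put $L_r=L(A(M,r))$. Item~1 holds by construction. Item~2 follows from Lemmas~\ref{lem:summary} and~\ref{lem:rigid}. Item~3 follows from Lemma~\ref{lem:summary}, since $\tau(L_r)\le m$. Item~4 is Theorem~\ref{th:upper}.
\end{proof}

\begin{theorem}
\label{th:complete}
Given a DERA $A$ and a number $m$, deciding whether $\tau(L(A))\le m$ is \EXPSPACE-complete. It is \EXPSPACE-hard to distinguish $\tau(L(A))\le m$ from $\tau(L(A))>1.07\,m$, even if $A$ has $12$ letters, $14$ states and constants written in unary.
\end{theorem}

\begin{proof}
Membership is Corollary~\ref{cor:member}. For $A=A(M,r)$, Lemma~\ref{lem:summary} gives $\tau(L(A))\le m$ if $M$ does not halt, and $\tau(L(A))>1.07\,m$ if it does. Hardness follows from Lemma~\ref{lem:counter}, since \EXPSPACE{} is closed under complement.
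\end{proof}

We now return to learning. In the protocol of~\cite{MMR24}, the learner may submit a DERA $H$ and ask whether $L(H)\subseteq L$, or whether $L\subseteq L(H)$.

\begin{corollary}
\label{cor:learning}
A learner that knows only the alphabet can use inclusion queries to find a DERA with $\tau(L)$ transitions, for every DERA-recognizable $L$. However, any learner that guarantees at most $1.07\,\tau(L)$ transitions, and writes constants in binary, outputs more than $2^r$ bits on $L_r$. This holds whatever queries it uses, although $L_r$ has a region automaton of size polynomial in $r$.
\end{corollary}

\begin{proof}
Enumerate all DERA until both inclusion queries succeed, and then apply Corollary~\ref{cor:member} for $m=0,1,2,\dots$ The remaining claims follow from items 3 and 1 of Theorem~\ref{th:example}.
\end{proof}

\section{Discussions}

The minimality guarantee of \tlsep{} is relative to $K$, and our results show how much depends on this. Suppose that a learner raises $K$ until the target is $K$-definable, and then merges transitions. On $L_r$, a value $K=O(r)$ already defines the language. Yet as long as $K\le2^{2^r}$, no $K$-DERA has the fewest states or comes within $7\%$ of the fewest transitions. A practical extension must therefore keep its guarantee relative to $K$, accept a larger approximation factor, or charge for the digits of the constants. With the last choice, minimization is in \textsf{PSPACE}, since only automata with a shorter encoding than the input need to be tested.

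We have not optimized the factor $1.07$ or the size of the alphabet. We do not know whether singly exponential constants always suffice to come within some constant factor of $\tau(L)$.

Our results concern guards with integer constants and without clock differences. The proof of Lemma~\ref{lem:rigid} uses the fact that such guards cannot separate similar valuations, and the proof of Theorem~\ref{th:upper} uses the integrality of the constants. We leave open the complexity of minimizing transitions with diagonal guards or with rational constants.

\end{document}
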